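\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\C}{C}
\newcommand{\Cev}{\C_{\textnormal{ev}}}
\newcommand{\Codd}{\C_{\textnormal{odd}}}
\newcommand{\Pev}{\mathrm{P}_{\textnormal{ev}}}
\newcommand{\Podd}{\mathrm{P}_{\textnormal{odd}}}
\newcommand{\Run}{\textnormal{\textsc{run}}}

\title{Space-bounded online Kolmogorov complexity is additive up to one description of the space bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additivity up to one description of the space bound}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
  The {\em dialogue complexity} of an $n$-bit string $x$ is the minimal total length of two programs: one predicts each even bit of $x$ from the preceding odd bits, and the other predicts each odd bit from the preceding even bits.
  Bauwens and Marchenko~\cite{BM} proved that with space $s+6n+O(1)$ it is at most $\C^s(x)+O(\log(sn))$, where $\C^s$ is Kolmogorov complexity with space bound~$s$.
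  We improve this to $\C^s(x)+\log s+O(\log \C^s(x))$ with space $s+2n+O(\log n)$.
  The coefficient $1$ of $\log s$ is optimal: with space $s+bn$ for any fixed $b\ge 3$, the worst-case excess over $\C^s(x)$ equals $\log s+O(\log n)$ for most $s\le 2^{n/(2\log n)}$.
  More generally, we bound the excess from above and below in terms of the length of a shortest program whose memory use lies between the two space bounds.
  In the model of~\cite{BM}, which has one-directional input tapes, we also show that a space overhead $n/2-O(\sqrt n)$ is sometimes necessary.
\end{abstract}

\section{Introduction}

The Kolmogorov complexity $\C(x)$ measures the information in a string $x$ by the length of its shortest program.
{\em Online} complexity~\cite{CSVV} adapts this measure to a program that must answer while its side information is still arriving.
The simplest example is a dialogue in which two parties take turns to say one bit of~$x$.
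The {\em even complexity} $\Cev(x)$ is the length of a shortest program that plays the second party, and the {\em odd complexity} $\Codd(x)$ is the same for the first party.

If each party speaks only once, then information adds up:
\[
  \C(x)+\C(y|x)=\C(x,y)+O(\log \C(x,y)).
\]
In a long dialogue this fails.
Bauwens~\cite{Bauwens} showed that $\Cev(x)+\Codd(x)$ can exceed $\C(x)$ by $\Omega(|x|)$.
This is a quantitative form of Muchnik's paradox~\cite{Muchnik}, see also~\cite{BL}.

Let a superscript $s$ indicate that programs may use only $s$ bits of memory.
The formula for pairs survives this restriction~\cite{Longpre}, and it is enough to give the smaller side of each inequality $O(|xy|)$ extra space~\cite{BGRS}.
Bauwens and Marchenko discovered that a space bound also restores additivity for dialogues, with an error that depends on the bound.

\begin{theorem}[\cite{BM}]\label{th:BM}
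  Let $x$ have length $n$ and let $s'=s+6n+O(1)$. Then
  \[
    \Cev^{s'}(x)+\Codd^{s'}(x)\le \C^s(x)+O(\log s+\log n).
  \]
\end{theorem}

In their proof, both programs contain a description of $s$, so for a typical $s$ the error exceeds $2\log s$.
Some dependence on $s$ is unavoidable by~\cite{Bauwens}, but this does not tell how much.
In~\cite[footnote 5]{BM} it is conjectured that, for prefix or monotone complexity, the error can be lowered to $O(\C^s(\C^s(s)))\le O(\log\log s)$ while keeping $s'-s=O(n)$.

Our main result is that the space bound needs to be paid for only once.
Let $\sigma(r)$ be the space used by a halting program $r$, and let
\[
  D(s,t)=\min\big\{|r| : s\le\sigma(r)\le t\big\}
\]
be the cost of marking off an amount of memory between $s$ and~$t$.
For example, $D(s,s+O(1))\le\log s+O(1)$, see lemma~\ref{lem:D}.

\begin{theorem}\label{th:main}
  Let $x$ have length $n$, let $s\le t$, and assume that $k=\C^s(x)$ and $d=D(s,t)$ are finite. Then
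  \[
    \Cev^{s'}(x)+\Codd^{s'}(x)\le k+d+O(\log k),
  \]
  where $s'=t+2\min\{k+d,\,n\}+O(\log n)$.
  In particular, for $s'=s+2n+O(\log n)$,
  \[
    \Cev^{s'}(x)+\Codd^{s'}(x)\le \C^s(x)+\log s+O(\log\C^s(x)).
  \]
\end{theorem}

\noindent
{\em Remark.}
This improves theorem~\ref{th:BM} in three ways.
The coefficient of $\log s$ is~1.
The remaining error depends on the complexity of $x$ instead of its length.
The space overhead drops from $6n$ to $2n+O(\log n)$, and further for compressible strings.
With $O(\log s)$ additional space, $\log s$ can also be replaced by $\C^s(s)$.

\medskip
The second result shows that the term $d$ is needed. Define the worst-case {\em gap}
\[
  G_n(s,t)=\max_{|x|=n}\big(\Cev^t(x)+\Codd^t(x)-\C^s(x)\big).
\]

\begin{theorem}\label{th:lower}
  There is a constant $c$ such that for all integers $n,\ell\ge1$ and $t\ge s\ge cn$,
  \[
    G_n(s,t)\ge(1-2^{-\ell})\min\Big\{D(s-cn,\,t+cn),\ \frac n{2\ell}\Big\}-O(\log n).
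  \]
\end{theorem}

\noindent
For $n\ge2$ and $s\ge cn$, the choice $\ell=\lfloor\log n\rfloor$ and theorem~\ref{th:main} give
\begin{align}
  G_n(s,t)&\ge\min\Big\{D(s-cn,\,t+cn),\ \frac n{2\log n}\Big\}-O(\log n),\label{eq:lower}\\
  G_n(s,\,t+O(n))&\le D(s,t)+O(\log n).\notag
\end{align}
Thus, as long as $D$ is at most $n/(2\log n)$, the functions $G_n$ and $D$ coincide up to $O(\log n)$ in their values and $O(n)$ in their arguments.
For typical space bounds, the gap can be written explicitly.

\begin{corollary}\label{cor:typical}
  Let $3n\le\Delta\le S$ and $cn\le S\le2^{n/(2\log n)}$.
  For all but a fraction $O(1/n)$ of the integers $s\in[S,2S)$,
  \[
    G_n(s,\,s+\Delta)=\log\frac s\Delta+O(\log n).
  \]
\end{corollary}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*, label=--]
  \item
    Take $S=2^{\lceil\sqrt n\rceil}$ and $\Delta=bn$ for a constant $b\ge3$.
    The gap is typically $\sqrt n+O(\log n)$, while $\C^s(\C^s(s))=O(\log n)$.
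    So the conjectured bound fails for every variant of the complexities that agrees with the plain ones up to $O(\log n)$ bits and $O(n)$ space.
    (The prefix and monotone variants are not defined in~\cite{BM}. For the usual definitions, such agreement follows by adding lengths to programs.)
  \item
    Some restriction on the range is necessary, because $G_n\le n+O(1)$.
    For $D>n/(2\log n)$ we do not determine the gap with precision $O(\log n)$.
    With the same shifts of the arguments, the theorems show that it is $(1+o(1))D$ if $D=o(n)$, and $\Theta(\min\{D,n\})$ in general.
\end{itemize}

Finally, the space overhead cannot be sublinear for all $x$ and~$s$.
This result uses that input tapes are one-directional, as they are in~\cite{BGRS,BM}.

\begin{theorem}\label{th:space}
  Let $n=2L^2$ for a large integer $L$.
  There exist an $n$-bit $x$ and an $s=O(L)$ such that $\C^s(x)\le n/2$ and, for $s'=n/2-3L$,
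  \[
    \Cev^{s'}(x)+\Codd^{s'}(x)\ge\C^s(x)+L/2-O(\log n).
  \]
\end{theorem}

\noindent
Hence the factor 2 in front of $\min\{k+d,n\}$ in theorem~\ref{th:main} cannot be replaced by a constant below~1.

\bigskip
\noindent
{\em Proof structure.}
If both parties know a set of $2^j$ programs that contains a program for $x$, then they need only $j+O(1)$ more bits in total.
This is the method of~\cite{BM}: split a semimeasure into an odd and an even factor, and code each factor by intervals.
The new step is the choice of the set.
We sort the $k$-bit programs by memory use and find a segment of size about $2^{k-e}$ that has a description of about $e\le d$ bits.
The total cost is then about
\[
  2e+(k-e)\le k+d.
\]
These segments are a space-bounded version of the standard descriptions of algorithmic statistics, see~\cite{GTV} and~\cite[section 4.5]{VS}.
Sections~\ref{sec:tools} and~\ref{sec:coding} provide the tools that keep the space small, and section~\ref{sec:main} combines them.

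For theorem~\ref{th:lower}, we nest $m$ copies of a game with two rounds, following the approach of~\cite{Bauwens}.
For $\ell=1$, the pattern of moves is the one of Barmpalias and Liu~\cite[lemma 4.5]{BL}.
We show that with longer moves, each doubling of the number of rounds costs the two parties almost a full bit.
Each round is played in an interval of space bounds that has a small gap.
Hence there are few disjoint such intervals, and each of them can be located by a short program.

\section{Definitions}\label{sec:def}

Logarithms are binary, and $\varepsilon$ is the empty string.
The notation $O(\log u)$ stands for a term whose absolute value is at most a constant times $\log(u+2)$.

We use the machines of~\cite{BGRS,BM}.
A machine reads a program and a condition from two one-directional tapes with end markers, and prints on a write-only tape.
Its memory consists of two binary stacks.
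The {\em space} of a computation is the maximal total size of the stacks.
We need two facts from~\cite{BGRS}.
\begin{itemize}[leftmargin=*, label=--]
  \item
    A machine with an auxiliary work tape can be simulated without it.
    At a moment when the stacks have total size $s_1$ and the tape has size $s_2$, the simulation uses space between $s_1$ and $s_1+O(s_2+1)$, see~\cite[lemma 1]{BGRS}.
    Several work tapes can be merged into one at the cost of a constant factor.
  \item
    There is a machine $U$ such that each machine $V$ has a code $\langle V\rangle$ with $U(\langle V\rangle p,y)=V(p,y)$.
    If $V$ uses space $s$, then $U$ uses space between $s$ and $s+c_V$, where $c_V$ depends only on $V$, see the proof of~\cite[proposition 1]{BGRS}.
\end{itemize}
In both cases the lower bound holds because the simulated stacks are stored verbatim.
We fix this $U$. We may assume that it always uses space at least~1.

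\begin{definition}
  Let $\sigma(p,y)$ be the space of the computation $U(p,y)$ if it halts, and $\infty$ otherwise.
  An empty condition $y$ is omitted. Let
  \begin{align*}
    \C^s(x)&=\min\{|p| : U(p)=x \textnormal{ and } \sigma(p)\le s\}.
  \end{align*}
  A program $p$ {\em computes the even bits of $x$ in space $s$} if for all positions $2j\le|x|$ and $y=x_1x_3\cdots x_{2j-1}$, we have $U(p,y)=x_{2j}$ and $\sigma(p,y)\le s$.
  The minimal length of such a program is $\Cev^s(x)$.
  For $\Codd^s(x)$, the program must map $x_2x_4\cdots x_{2j}$ to $x_{2j+1}$ for all positions $2j+1\le|x|$.
\end{definition}

\noindent
For some constant $c_0$, we have $\C^{c_0}(x)\le|x|+c_0$ and
\begin{equation}\label{eq:trivial}
  \Cev^{c_0}(x)\le |x|/2+c_0,\qquad \Cev^{s+c_0}(x)\le\C^s(x)+c_0,
\end{equation}
and likewise for $\Codd$.
Indeed, the required bits can be read from the program or generated by a program for~$x$.
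The machine advances its head on the condition along with these bits, and the end marker tells which bit to print.

\begin{lemma}\label{lem:D}
  For all $s\ge1$ and $h\ge0$,
  \begin{align*}
    D(s,\,s+2^h+O(1))&\le\log(1+s2^{-h})+O(\log h),\\
    D(s,\,s+O(\log s))&\le\C^s(s)+O(1).
  \end{align*}
\end{lemma}

\begin{proof}
  Suppose a number $u$ is written in binary on a work tape.
  Push a bit and decrement the number until it is zero.
  This uses space at least $u$ and at most $\max_{\delta\le u}(u-\delta+O(\log\delta))\le u+O(1)$.
  For the first inequality, let $u=2^h\lceil s2^{-h}\rceil$, described by a self-delimiting code for $h$ followed by $\lceil s2^{-h}\rceil$.
  For the second, obtain $u=s$ by running its program, storing the output and clearing the stacks.
  \qed
\end{proof}

\section{Computing with small space overhead}\label{sec:tools}

Our algorithms run other programs under a space bound that may be too large to store in binary.
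The following model hides this difficulty.

\begin{definition}
  A {\em ruler machine} has the usual input and output tapes, and instead of stacks it has the following.
  \begin{itemize}
    \item A constant number of work tapes, called the {\em small memory}.
    \item An array of bits, called the {\em large memory}. The machine chooses its size once, and accesses it through addresses in the small memory.
    \item A counter $u\ge0$, called the {\em ruler}, which is initially zero. It can be incremented, decremented and tested for zero.
    \item An instruction $\Run(p,y,i)$, with $p,y$ in either memory and $i$ in the small memory.
      It reports whether $\sigma(p,y)\le u$. If so, it returns the $i$-th bit of $U(p,y)$, or a blank if there is no such bit.
  \end{itemize}
\end{definition}

\begin{proposition}\label{prop:ruler}
  Each ruler machine can be simulated by an ordinary machine as follows.
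  If a halting computation uses small memory $v$, large memory $w$ and ruler values at most $t$, then the simulation uses space at most
  \[
    t+w+O(v+\log w),
  \]
  and at least the final value of the ruler.
\end{proposition}

\noindent
The proof is an adaptation of~\cite[proposition 4]{BGRS}, which is based on Sipser's backward search~\cite{Sipser}.

\begin{proof}
  The small memory is kept on the auxiliary tape.
  The large memory is kept without any encoding on top of the two stacks, and the auxiliary tape records how many of its bits lie on each stack.
  By moving these bits from one stack to the other, we can reach each of them, and also the top of what lies below them in either stack.
  These lower parts hold the stacks of $U$ during a call of $\Run$, and are empty between calls.

  We do not store $u$. Instead, the auxiliary tape holds in binary the difference $\delta$ between $u$ and the total size of the simulated stacks.
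  Between calls $\delta=u$, so the operations on the ruler are available.
  As long as $\delta\ge0$, the space is at most
  \[
    (u-\delta)+w+O(v+\log w+\log\delta)\le u+w+O(v+\log w).
  \]

  To implement $\Run$, let $U$ clear its stacks and move its input heads to the end before it halts.
  If we ignore the output, there is now a single final configuration.
  The configurations that lead to it within space $u$ form a finite tree, in which the parent of a node is its successor.
  A child is determined by the transition that leads from it to its parent, so there are $O(1)$ children, ordered by their transitions.
  Moving to the parent, the first child or the next sibling requires only local changes.
  Candidates that would make $\delta$ negative are skipped.
  Hence we can traverse the tree while storing only the current node, and note whether the initial configuration occurs.
  It does if and only if $\sigma(p,y)\le u$.
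  In that case we also run $U$ forward and keep the $i$-th output bit.
  Both procedures end in the final configuration, where $\delta=u$.

  When the ruler machine halts, we push bits and decrement $\delta$ until it is zero.
  This gives the lower bound and respects the upper bound.
  \qed
\end{proof}

We will count programs of length $k$, and want to avoid a $k$-bit counter.
For this we count modulo small primes.
It is known that residues suffice to compare integers in logarithmic space~\cite{DL,DMS}. We include a proof.

\begin{lemma}\label{lem:sign}
  Let $F$ be an integer with $|F|\le2^K$.
  Given $K$ and a subroutine that returns $F\bmod\rho$ for each of the first $K+3$ primes $\rho$, one can decide whether $F$ is negative, zero or positive with $O(\log K)$ additional memory.
\end{lemma}

\begin{proof}
  These primes have $O(\log K)$ bits, and their product $P$ is at least $2^{K+3}$.
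  If all residues vanish, then $F=0$. Assume they do not.
  Let $\nu_\rho$ be the inverse of $P/\rho$ modulo $\rho$. By the Chinese remainder theorem,
  \[
    f_h:=\frac{2^hF}P\equiv\sum_\rho\frac{2^hF\nu_\rho\bmod\rho}\rho\pmod1 .
  \]
  For $h\le\log P$, each numerator is computed with $O(\log K)$ memory by repeated multiplication modulo~$\rho$.
  With the same memory, we obtain a number $\phi_h\in[-\frac12,\frac12)$ that approximates $f_h$ modulo 1 within $\frac1{16}$.

  Try $h=0,1,\ldots$ until $|\phi_h|\ge\frac18$, and return the sign of $\phi_h$.
  We have $|f_0|<\frac38$.
  Whenever $|f_h|<\frac38$, the bound $|\phi_h-f_h|\le\frac1{16}$ holds without reduction modulo~1.
  So if the search stops at $h$, the sign is correct.
  If it continues, then $|f_h|<\frac3{16}$ and $|f_{h+1}|<\frac38$.
  Since $|f_h|\ge2^h/P$, it stops at some $h\le\log P$.
  \qed
\end{proof}

\section{Online coding with logarithmic memory}\label{sec:coding}

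The decompressor in~\cite{BM} computes with numbers that are as long as its program.
We avoid this by arithmetic coding with finite precision, a classical technique from data compression~\cite{Pasco,Rissanen}.

Let $W$ map strings to nonnegative integers and satisfy $W(y)\ge W(y0)+W(y1)$.
An {\em even decoder} visits the positions of $x$ from left to right.
At an odd position, it reads the bit from the condition.
At an even position, it computes the bit, and if the condition is exhausted, it prints this bit and halts.
The decoder does not store the current prefix $y$ of~$x$.
Its only access to $W$ is through questions of the form
\begin{equation}\label{eq:question}
  \textnormal{is } \alpha_0W(y0)\ge\alpha_1W(y1)\,?
\end{equation}
for this prefix. In an {\em odd decoder} the parities are exchanged.

\begin{proposition}\label{prop:coding}
  There are an even and an odd decoder with the following property.
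  For each $W$ as above and each $n$-bit $x$ with $W(x)\ge1$, they compute their bits of $x$ from programs of total length at most $\log W(\varepsilon)+O(1)$.
  They read their programs in one direction, use $O(\log n)$ memory, and ask only questions with integers $0\le\alpha_0,\alpha_1<8n^2$.
\end{proposition}

\begin{proof}
  A decoder maintains integers $0\le Z<R$, initially $Z=0$ and $R=1$.
  At each position $i$ of its own parity, with current prefix $y$, it does the following.
  \begin{enumerate}
    \item While $R<4i^2$, replace $R$ by $2R$ and $Z$ by $2Z+\beta$, where $\beta$ is the next program bit, or 0 if the program has ended.
    \item With $\pi_b=W(yb)/(W(y0)+W(y1))$, let
      \[
        R_0=1+\lfloor(R-2)\pi_0\rfloor,\qquad R_1=R-R_0.
      \]
    \item If $Z<R_0$, the bit is 0 and $R$ becomes $R_0$.
      Otherwise, the bit is 1 and $(Z,R)$ becomes $(Z-R_0,R_1)$.
  \end{enumerate}
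  The denominator in step 2 is positive for proper prefixes $y$ of~$x$.
  The floor is the largest integer $h\le R-2$ with $(R-2-h)W(y0)\ge hW(y1)$, so it is found by questions~\eqref{eq:question}.
  We always have $R<8n^2$, which gives the bounds on the memory and the questions.
  For both bits $b$, we have $R_b\ge1$ and $R_b\ge(R-2)\pi_b$. Hence
  \begin{equation}\label{eq:ratio}
    \frac{R_b}R\ge\Big(1-\frac1{2i^2}\Big)\frac{W(yb)}{W(y)}.
  \end{equation}

  To choose the program, follow the updates of $R$ with the correct bits of $x$.
  Maintain an interval $[\Lambda2^{-j},(\Lambda+R)2^{-j})$, initially with $\Lambda=j=0$.
  Each doubling in step 1 doubles $\Lambda$ and increments $j$, which leaves the interval unchanged.
  In step 3, add $R_0$ to $\Lambda$ if the bit is 1.
  This step passes to a subinterval of relative length $R_{x_i}/R$.
  Suppose the binary fraction $0.p$ lies in the final interval, and thus in all of them.
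  By induction on the steps, the decoder with program $p$ has $Z=\lfloor2^j\cdot0.p\rfloor-\Lambda$ and produces the correct bits.

  If the final interval has length $\eta$, then such a $p$ exists with $|p|=\lceil\log(1/\eta)\rceil$.
  Each position belongs to one of the two decoders.
  By~\eqref{eq:ratio}, the product of their final lengths is at least
  \[
    \frac{W(x)}{W(\varepsilon)}\prod_{i\ge1}\Big(1-\frac1{2i^2}\Big)\ge\Omega\Big(\frac1{W(\varepsilon)}\Big).
  \]
  This gives the bound on the total length.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:main}}\label{sec:main}

If $d\ge k$ or $k+d\ge n$, the first inequality follows from~\eqref{eq:trivial}.
So assume $d<k$ and $k+d<n$.
Fix a $k$-bit program $q_x$ for $x$ with $\sigma(q_x)\le s$, and a $d$-bit program $r$ for which $\tau=\sigma(r)$ lies in $[s,t]$. Let
\[
  N_u(y)=\big|\big\{q\in\{0,1\}^k : \sigma(q)\le u\textnormal{ and $y$ is a prefix of }U(q)\big\}\big|
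\]
and $N_u=N_u(\varepsilon)$.
Let $\theta(M)$ be the least $u\ge0$ with $N_u\ge M$.

\medskip
\noindent
{\em Choice of the segment.}
We choose $e\le d$ and space bounds $a,b$ such that
\begin{equation}\label{eq:segment}
  a<\sigma(q_x)\le b\le\tau\qquad\textnormal{and}\qquad N_b-N_a<2^{k-e+1}.
\end{equation}
Let $A=N_{\sigma(q_x)-1}$ and $B=N_\tau$. Then $0\le A<B\le2^k$.

\smallskip
\noindent
{\em Case 1: the interval $(A,B]$ contains a multiple of $2^{k-d}$.}
Let $e\ge0$ be minimal such that it contains a multiple $M$ of $2^{k-e}$. Then $e\le d$ and
\[
  M-2^{k-e}\le A<M\le B<M+2^{k-e}.
\]
For $e=0$ this holds because $M=2^k$.
For $e>0$, minimality implies that $M$ is an odd multiple of $2^{k-e}$.
So $M\pm2^{k-e}$ are multiples of $2^{k-e+1}$, and they lie outside $(A,B]$.
Now $a=\theta(M-2^{k-e})$ and $b=\theta(M)$ satisfy~\eqref{eq:segment}, because $N_a\ge M-2^{k-e}$ and $N_b\le B$.
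The {\em description} of the segment is the number $M/2^{k-e}-1$, written with $e$ bits.

\smallskip
\noindent
{\em Case 2: otherwise.}
Let $e=d$, and let $M$ be the largest multiple of $2^{k-d}$ that is at most~$B$. Then $M\le A$.
Now $a=\theta(M)$ and $b=\tau$ satisfy~\eqref{eq:segment}, because $N_b-N_a\le B-M<2^{k-d}$.
The description is $r$, which again has $e$ bits.

\medskip
\noindent
{\em The programs.}
Let $W(y)=N_b(y)-N_a(y)$.
This counts the $k$-bit programs $q$ with $a<\sigma(q)\le b$ whose output extends~$y$.
Therefore $W(y)\ge W(y0)+W(y1)$, and~\eqref{eq:segment} gives $W(x)\ge1$ and $W(\varepsilon)<2^{k-e+1}$.

Each party receives $k,d,e$ and the case number in self-delimiting form, then the description, and then its program from proposition~\ref{prop:coding}.
The total length is at most
\[
  2e+(k-e)+O(\log k)\le k+d+O(\log k).
\]

\noindent
{\em The space.}
We run each decoder on a ruler machine with small memory $O(\log n)$.
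The large memory has size $2k+2d+1$.
It holds two $k$-bit programs $q$ and $q'$, the number $\mu=M/2^{k-e}\le2^d$, and in case 2 the program~$r$.
We explain in four steps how the questions~\eqref{eq:question} are answered.

\begin{enumerate}[leftmargin=*]
  \item
    {\em Comparing $N_u$ with a threshold.}
    With the ruler at $u$, we compute $N_u$ modulo a small prime by letting $q$ range over all $k$-bit strings and calling $\Run$.
    The residues of $(\mu+j)2^{k-e}$ for $j\in\{-1,0,1\}$ are computed from the stored bits of~$\mu$.
    By lemma~\ref{lem:sign}, we can compare $N_u$ with each of these three numbers.
  \item
    {\em Setting the ruler to $a$ or $b$.}
    We reach $\tau$ by raising the ruler from zero until $\Run$ reports that $r$ halts.
    In case 2 this is first used to initialize $\mu$: start from $\mu=0$ and increment it while $N_\tau\ge(\mu+1)2^{k-d}$.
    In case 1, $\mu$ is obtained from the description.
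    We reach $\theta(M)$ or $\theta(M-2^{k-e})$ by raising the ruler from zero and applying step 1 at each value.
  \item
    {\em Remembering the prefix.}
    The current prefix $y$ is represented by its length and by a program $q'$ whose output extends $y$, with $\sigma(q')$ minimal among all such $k$-bit programs.
    Let the ruler be at $u$ and let $\beta$ be a bit.
    We can test whether a given $q$ is counted in $N_u(y\beta)$.
    If $\sigma(q)>u$, it is not.
    If $\sigma(q')>u$, it is not, by minimality.
    Otherwise, we use $\Run$ to compare the first $|y|$ output bits of $q$ and $q'$ one at a time, and we check that the next output bit of $q$ is~$\beta$.

    When the prefix grows to $y\beta$, we raise the ruler from zero until some $q$ passes this test, and copy $q$ to~$q'$.
    This happens at a value at most $\sigma(q_x)$, because $y\beta$ is a prefix of~$x$.
    The initial $q'$ is found in the same way, testing only for halting.
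  \item
    {\em Answering a question.}
    To compute $N_a(y\beta)$ or $N_b(y\beta)$ modulo a small prime, we first set the ruler by step 2.
    After this, the register $q$ is free again, and we count with the test from step~3.
    This provides the residues of $\alpha_0W(y0)-\alpha_1W(y1)$, whose absolute value is at most $2^{k+O(\log n)}$.
    Lemma~\ref{lem:sign} gives its sign.
\end{enumerate}

The subroutines are nested to constant depth.
Since $k<n$, each uses small memory $O(\log n)$.
The ruler never exceeds $\tau\le t$.
By proposition~\ref{prop:ruler}, the space is at most $t+2(k+d)+O(\log n)$.
This proves the first inequality of the theorem.
The second follows from lemma~\ref{lem:D} with $h=0$.
\qed

\section{Proof of theorem~\ref{th:lower}}

Let $n'=n+c_0$.
For space bounds $u,u'\ge c_0$, all three complexities of an $n$-bit string are at most $n'$, and hence $|G_n(u,u')|\le2n'$.
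We may therefore assume that $n$ is large.
We may also assume $\ell\le n$, since for larger $\ell$ the claim follows from the case $\ell=n$.
Note that $G_n(u,u')$ is non-decreasing in $u$ and non-increasing in~$u'$.

The construction has integer {\em parameters} $n,\ell,m,g,\gamma$ with
\[
  0\le m\le\frac n{2\ell},\qquad|g|\le2n',\qquad c_0\le\gamma\le n^2.
\]
Together they have a description of $O(\log n)$ bits.
No constant below depends on them.

\medskip
\noindent
{\em The rounds.}
Let $t_0=0$, and let $t_{i+1}$ be the least $u\ge t_i+\gamma$ with
\[
  G_n(t_i+\gamma,\,u)\le g.
\]
If there is no such $u$, the sequence ends.

\begin{lemma}\label{lem:rounds}
  Suppose $i\le2^n$ and $t_i$ exists.
  Given $i$ and the parameters, a ruler machine can set its ruler to $t_i$, using small memory $O(n)$, no large memory, and no ruler value above~$t_i$.
\end{lemma}

\begin{proof}
  Call a number {\em critical} if it is 0 or equals $\sigma(p,y)$ for some $p,y$ of length at most~$n'$.
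  A {\em name} consists of such a pair $(p,y)$, or a symbol for 0, and an offset $0\le j\le2^n\gamma$.
  It denotes the critical number plus~$j$.
  A name has $O(n)$ bits.
  We can set the ruler to the named number by raising it from zero until $\Run$ reports halting, and then $j$ more times.

  Given names of $u'\ge u\ge c_0$, we compute $G_n(u,u')$ by trying all $n$-bit strings and all programs of length at most $n'$, with the ruler set to $u$ or $u'$ as needed.
  As $u'$ increases, this value can change only when $u'$ reaches a critical number.

  Now suppose we have a name of $t_j$ for some $j<i$.
  Adding $\gamma$ to its offset gives a name of $t_j+\gamma$.
  To find $t_{j+1}$, we test this number and then the larger critical numbers in increasing order.
  The next critical number is found, together with a name of offset 0, by raising the ruler step by step and searching for a pair that halts in space $u$ but not in space $u-1$.
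  No value above $t_{j+1}$ is used, and we keep only a constant number of names.
  By induction, the offset in the name of $t_j$ is at most $j\gamma$.
  \qed
\end{proof}

The main step is to show that there are few rounds.

\begin{proposition}\label{prop:few}
  There is an integer constant $c_1\ge c_0$ such that for $\gamma=c_1n$ and large $n$ the following holds.
  If $t_{2^m}$ exists, then
  \[
    g\ge(1-2^{-\ell})m-O(\log n).
  \]
\end{proposition}

\begin{proof}
  Let $\Pev^u(z)$ be the sum of $2^{-|p|}$ over all $p$ with $|p|\le n'$ that compute the even bits of $z$ in space~$u$.
  Define $\Podd^u(z)$ in the same way for the odd bits.
  These sums are at most $n'+1$.
  They do not decrease when $u$ grows, and do not increase when $z$ is extended.

  For $a\in\{0,1\}^\ell$ and a bit $b$, define the {\em block}
  \[
    [a,b]=a_1\,0\,a_2\,0\cdots a_{\ell-1}\,0\,a_\ell\,b.
  \]
  If two strings first differ at an even position, then no program computes the even bits of both. The same holds for odd positions.
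  Thus, for $z$ of even length,
  \begin{align}
    \Pev^u(z)&\ge\Pev^u(z[a,0])+\Pev^u(z[a,1])&&\textnormal{for each }a,\label{eq:ev}\\
    \Podd^u(z)&\ge\textstyle\sum_a\Podd^u(z[a,b_a])&&\textnormal{for each choice of bits }b_a.\label{eq:odd}
  \end{align}

  \noindent
  {\em The tree.}
  Each node $z$ is a concatenation of blocks, and has a height $h$, a starting round $i$ and a cost~$\kappa$.
  The root is $\varepsilon$, with $h=m$ and $i=\kappa=0$.
  For a node with $h\ge1$, let $i'=i+2^{h-1}$.
  It has the following children, all of height $h-1$.
  \begin{itemize}[leftmargin=*, label=--]
    \item For each $a$, an {\em early} child $z[a,0]$ with starting round $i$ and cost $\kappa+\ell+1$.
    \item One {\em late} child $z[a^*,1]$ with starting round $i'$ and cost $\kappa+1$.
      Here $a^*$ is the lexicographically first $a$ that maximizes $\Pev^{t_{i'}}(z[a,0])$.
  \end{itemize}
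  All nodes satisfy $i+2^h\le2^m$, so the required values $t_{i'}$ exist.
  A leaf $z$ has length $2\ell m\le n$. Let $x_z$ be $z$ padded with zeros to length~$n$.

  \medskip
  \noindent
  {\em The complexity of a leaf.}
  Consider a leaf $z$ with starting round $i$ and cost~$\kappa$.
  Describe each step of its path by one bit that says whether it is early or late, followed by $a$ if it is early.
  This takes $\kappa$ bits.
  From these bits and the parameters, a ruler machine reconstructs the path.
  At a late step, it sets the ruler to $t_{i'}$ by lemma~\ref{lem:rounds}, and finds $a^*$ by evaluating the sums exactly with $O(n)$ memory.
  Each such $i'$ is at most $i$, because starting rounds do not decrease along a path.
  By proposition~\ref{prop:ruler}, there is an integer $c_1\ge c_0$ with
  \[
    \C^{t_i+c_1n}(x_z)\le\kappa+c_1\log n.
  \]
  The parameters are part of the program, so $c_1$ does not depend on~$\gamma$.
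  We may therefore set $\gamma=c_1n$. The definition of $t_{i+1}$ then gives
  \begin{equation}\label{eq:leaf}
    \Cev^{t_{i+1}}(x_z)+\Codd^{t_{i+1}}(x_z)\le\kappa+g+c_1\log n.
  \end{equation}

  \noindent
  {\em The induction.}
  Let $\zeta=2^{-g}n^{-c_1}$ and $\lambda=\frac12\big(1+\sqrt{1-2^{-\ell}}\big)^2$.
  We prove by induction on $h$ that each node satisfies
  \begin{equation}\label{eq:induction}
    \Pev^u(z)\,\Podd^u(z)\ge\lambda^h\,\zeta\,2^{-\kappa}\qquad\textnormal{for }u=t_{i+2^h}.
  \end{equation}
  For $h=0$ this follows from~\eqref{eq:leaf}, since the two shortest programs for $x_z$ are counted in the sums.

  Let $h\ge1$ and $\xi=\lambda^{h-1}\zeta2^{-\kappa-1}$.
  For the early children, the induction hypothesis concerns the space bound $t_{i'}$, and bounds each product from below by $2^{-\ell}\xi$.
  Let $E=\Pev^{t_{i'}}(z[a^*,0])$, which is positive.
  By the choice of $a^*$,
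  \[
    \Podd^{t_{i'}}(z[a,0])\ge2^{-\ell}\xi/E\qquad\textnormal{for all }a.
  \]
  For the late child, the hypothesis concerns the space bound $u\ge t_{i'}$.
  With $E'=\Pev^u(z[a^*,1])$, it gives $E'>0$ and $\Podd^u(z[a^*,1])\ge\xi/E'$.
  Apply~\eqref{eq:ev} to $a^*$, and apply~\eqref{eq:odd} with $b_{a^*}=1$ and all other $b_a=0$.
  By the Cauchy--Schwarz inequality,
  \[
    \Pev^u(z)\,\Podd^u(z)\ge(E+E')\Big(\frac{(1-2^{-\ell})\xi}E+\frac\xi{E'}\Big)\ge\big(\sqrt{1-2^{-\ell}}+1\big)^2\xi=2\lambda\xi.
  \]
  This is~\eqref{eq:induction}.

  At the root we obtain $(n'+1)^2\ge\lambda^m\zeta$, so $g\ge m\log\lambda-O(\log n)$.
  It remains to check that $\log\lambda\ge1-2^{-\ell}$.
  The function $\eta\mapsto2\log(1+\sqrt{1-\eta})-1$ is concave, equals 1 at $\eta=0$, and exceeds $\frac12$ at $\eta=\frac12$.
  Hence it is at least $1-\eta$ on $[0,\frac12]$.
  \qed
\end{proof}

\begin{proof}[of theorem~\ref{th:lower}]
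  Let $\gamma=c_1n$.
  By lemma~\ref{lem:rounds} and proposition~\ref{prop:ruler}, there are constants $c\ge c_1$ and $c_2$ such that whenever $i<2^m$ and $t_i$ exists,
  \begin{equation}\label{eq:simple}
    D(t_i,\,t_i+cn)<m+c_2\log n.
  \end{equation}
  Given $t\ge s\ge cn$, let $g=G_n(s,t)$ and $d=D(s-cn,t+cn)$. Choose
  \[
    m=\max\Big\{0,\ \Big\lfloor\min\Big\{d-c_2\log n,\ \frac n{2\ell}\Big\}\Big\rfloor\Big\}.
  \]
  By proposition~\ref{prop:few}, it suffices to show that $t_{2^m}$ exists.

  We have $t_0\le s-\gamma$.
  Suppose that $1\le i\le2^m$ and $t_{i-1}\le s-\gamma$.
  Then $G_n(t_{i-1}+\gamma,t)\le G_n(s,t)=g$, so $t_i$ exists and $t_i\le t$.
  If $i=2^m$, we are done.
  Otherwise $m\ge1$, and hence $m+c_2\log n\le d$.
  If we had $t_i>s-\gamma$, then $[t_i,t_i+cn]$ would be contained in $[s-cn,t+cn]$, and~\eqref{eq:simple} would give $d<m+c_2\log n$.
  So $t_i\le s-\gamma$, and the induction continues.
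  \qed
\end{proof}

\begin{proof}[of corollary~\ref{cor:typical}]
  We may assume that $n$ is large.
  For the upper bound, choose $h$ with $\Delta/8<2^h\le\Delta/4$.
  Apply theorem~\ref{th:main} with $t=s+2^h+O(1)$ as in lemma~\ref{lem:D}.
  Since $h\le n$, we have $d\le\log(s/\Delta)+O(\log n)$.
  Since $\Delta\ge3n$, we have $s'\le s+\Delta/4+2n+O(\log n)\le s+\Delta$.

  For the lower bound, there are fewer than $2S/(n\Delta)$ programs $r$ of length less than $\log(S/(n\Delta))$.
  Each of them satisfies $s-cn\le\sigma(r)\le s+\Delta+cn$ for only $O(\Delta)$ values of~$s$.
  So all but $O(S/n)$ values of $s$ satisfy
  \[
    D(s-cn,\,s+\Delta+cn)\ge\log(S/\Delta)-\log n.
  \]
  The right side is at most $n/(2\log n)$, and~\eqref{eq:lower} finishes the proof.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:space}}

In the following dialogue, the first party announces a polynomial and then a point, and the second party replies with the value.
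A program for the whole dialogue can know the point in advance, but the second party hears it too late.
The analysis counts collisions, as in the leftover hash lemma~\cite{ILL}.

Let $K=L-2$ and $Q=2^L$.
Identify $L$-bit strings with the elements of the field of size $Q$, using the lexicographically first irreducible binary polynomial of degree~$L$.
This polynomial can be found, and field operations can be done, in space $O(L)$.
Write a polynomial $f$ of degree less than $K$ over this field as a string of $KL$ bits, with the highest coefficient first.
For a field element $\alpha$, let $x=x(f,\alpha)$ be the $n$-bit string with
\[
  \textnormal{odd bits }\ f\,\alpha\,0^L\qquad\textnormal{and even bits }\ 0^{(K+1)L}f(\alpha).
\]

A machine that reads $L$, $\alpha$ and $f$ in this order can print $x$ in space $O(L)$.
It evaluates $f(\alpha)$ by Horner's rule while it copies $f$ to the output.
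Thus, for some $s=O(L)$,
\begin{equation}\label{eq:poly}
  \C^s(x)\le(K+1)L+O(\log L)\le n/2.
\end{equation}

A program for the odd bits determines $(f,\alpha)$ through its answers to conditions that consist of zeros.
Hence, for at least $3/4$ of the pairs,
\begin{equation}\label{eq:polyodd}
  \Codd^{s'}(x)\ge(K+1)L-2.
\end{equation}

For the even bits, fix a program $p$ with $|p|\le L$, and note that $s'=(K-1)L$.
Run $p$ on a condition that starts with $f$, until it halts or its head leaves~$f$.
Discard $f$ if this never happens, or if by then the run has exceeded space $s'$ or printed more than one bit.
For a discarded $f$, the program fails for all~$\alpha$.
Group the other polynomials by the configuration at this moment: the state, the stacks, the position in $p$ and the output.
The number of groups is $H=O(L^32^{s'})=O(L^3Q^{K-1})$.

Within a group $A$, the answers to the conditions $f\alpha0^j$ for $1\le j\le L$ do not depend on $f$, because the head cannot return.
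Let $A_\alpha$ be the set of $f\in A$ for which $p$ computes the even bits of $x(f,\alpha)$ in space~$s'$.
All members of $A_\alpha$ have the same value at~$\alpha$.
Different polynomials agree on fewer than $K$ points, so $\sum_\alpha|A_\alpha|^2\le Q|A|+K|A|^2$.
By the Cauchy--Schwarz inequality,
\[
  \sum_\alpha|A_\alpha|\le Q\sqrt{|A|}+|A|\sqrt{KQ}.
\]
Now sum over the groups, using $\sum_A|A|\le Q^K$ and $\sum_A\sqrt{|A|}\le\sqrt{HQ^K}$.
The fraction of the $Q^{K+1}$ pairs on which $p$ succeeds is at most
\[
  \sqrt{H/Q^K}+\sqrt{K/Q}=O\big(L^{3/2}2^{-L/2}\big).
\]
By a union bound over the programs, all but a fraction $O(L^{-1/2})$ of the pairs satisfy
\[
  \Cev^{s'}(x)\ge L/2-2\log L.
\]
For large $L$, some pair satisfies both this inequality and~\eqref{eq:polyodd}.
Adding them and comparing with~\eqref{eq:poly} proves the theorem.
\qed

\end{document}
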